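# Two-block cuts determine the dimension-free complexity of deterministic fixed-order alternating direction methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alternating direction methods for linearly constrained convex programs with $m$ separable blocks solve one subproblem per block in each sweep. We determine, up to an absolute constant, how fast such methods can be for each constraint matrix $A$. Let $\sigma$ be the largest value of $\|A_1x_1+\cdots+A_jx_j\|$ over all $j$ and all unit vectors $x$ in the null space of $A$. We construct a contraction method, built from the usual proximal subproblems and linear corrections, whose averaged output has objective-plus-infeasibility error $O(\sigma/k)$ after $k$ sweeps, with no further dependence on $m$. No deterministic method with the same cyclic order improves this bound by more than a factor $2\sqrt2+o(1)$, when only subproblems are counted and the constraint may be replicated in high dimension. The result extends to every fixed partially parallel order, and for the fully parallel order the two bounds agree asymptotically. In this model, one Gauss–Seidel sweep is worth order $\sqrt m$ Jacobi sweeps for consensus on a ring, and order $m$ for suitable matrices. For a positive definite quadratic coupling, the worst two-block angle governs the linear rate of sequential methods in a similar way.

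**Keywords:** alternating direction method, separable convex programming, contraction method, oracle complexity, Gauss–Seidel order

## 1 Introduction

We study the separable convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}$$

where $m\ge2$, $A_i\in\mathbb R^{l\times n_i}$, $n=\sum_i n_i$, and each $\theta_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. Set constraints are included in $\theta_i$. We assume that a solution $x^*$ exists. The augmented Lagrangian is

$$\mathcal L_\beta(x,\lambda)=\theta(x)-\lambda^T(Ax-b)+\tfrac\beta2\|Ax-b\|^2 .$$

An alternating direction sweep minimizes $\mathcal L_\beta$ in $x_1,\dots,x_m$ in turn and then updates $\lambda$.

- For $m=2$ this is the classical method of [7]. It has an ergodic $O(1/k)$ rate [12].
- For $m\ge3$ it can diverge [5]. He, Peng and Wang [10] add proximal terms, use the output of the sweep as a trial point, and correct it so that the distance to the solution set decreases in a freely chosen metric $G$. Other remedies include Gaussian back substitution [11], parallel and hybrid sweeps [6, 22], and graph-based splittings [4, 15], whose coefficients can be designed by semidefinite programming [3].

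Two questions remain behind these constructions. For a given $A$, what is the best rate that any sweep and any correction can achieve? And how much does the sequential order gain in return for the loss of parallelism?

Experiments often favor the sequential order [14], and over-relaxation accelerates it on structured linear systems [23]. Worst-case studies of cyclic coordinate methods point the other way [19, 21]. Sharp estimates are known for particular sequential methods [24, 25], but they do not compare the best sequential method with the best parallel one. The lower bounds of [17, 20] apply to whole classes of methods, but only for specially chosen constraints.

We answer both questions for every $A$. Fix a positive definite matrix $P$ and define

$$\sigma=\max_{1\le j<m}\ \max\Big\{\Big\|\sum_{i\le j}A_ix_i\Big\|\ \Big|\ Ax=0,\ \|x\|_P\le1\Big\}.\tag{1.2}$$

Each inner maximum sees only two aggregated blocks, $\{1,\dots,j\}$ and its complement. Let $\mathcal E_k$ be the smallest worst-case value of $\theta(x)-\theta(x^*)+\Lambda\|Ax-b\|$ that a deterministic method can reach in $k$ sequential sweeps, starting within $P$-distance $D$ of a solution. Only subproblems are counted, and the worst case ranges over all convex objectives and all replications of the constraint (Section 2.2). We prove

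$$\frac{\sigma D\Lambda}{2k+1}\le\mathcal E_k\le\frac{\sqrt2\,\sigma D\Lambda}{k}.\tag{1.3}$$

In this sense **a problem with $m$ blocks is as hard as its worst two-block cut, and no harder.**

The same bounds hold for any fixed partially parallel order, with a generalized cut constant. For the fully parallel order, the minimax error is asymptotic to $\sigma_{\rm par}D\Lambda/k$. Therefore $\sigma_{\rm par}/\sigma$ measures the gain of the sequential order. This ratio lies between $1$ and $m$, and both orders of magnitude occur. For consensus on a graph, $\sigma^2$ is the cutwidth when the nodes are best ordered, whereas $\sigma_{\rm par}^2$ is at least the maximum cut. To our knowledge, neither (1.3) nor a polynomial separation from all deterministic parallel methods was known.

The method uses the freedom in $G$ left by [10], but lets the metric move inside the sweep. After each block, the monotonicity inequality of that block is subtracted from the current metric. The subtracted terms add up to zero over a sweep, so the metric returns to its initial value. It only has to stay sufficiently positive in between, which is a condition on each cut separately. In contrast, the metric of Gaussian back substitution is a sum over the cuts. On the ring in Section 6 that sum has order $m$, while $\sigma^2=2$.

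Several ideas come from elsewhere. The metric recursion resembles indefinite Kalman filtering [9]. The principle that two-block corners control triangular approximation is that of Arveson's distance formula [2]. Lemma 3.2 is a factorization argument of the kind used for completely bounded maps [18]. The lower bounds adapt the resisting oracle of [16] and the alternating chains of [1, 20] to a prescribed matrix. The proofs below use none of the theorems of these works.

Section 2 fixes the model and gives a general contraction step. Section 3 describes the sweep, and Section 4 proves its convergence. Section 5 proves the lower bound and the main theorem. Section 6 compares the orders, Section 7 treats quadratic coupling, and Section 8 concludes.

## 2 Preliminaries

We write $\|x\|_M^2=x^TMx$. For a matrix argument, squared norms, inner products and quadratic forms are summed over the columns. A weighted residual $\|Ax-b\|_H$ is covered by replacing $(A,b)$ with $(H^{1/2}A,H^{1/2}b)$.

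### 2.1 Characterization of the optimality condition

Let

$$\mathcal W=\{w=(x,\lambda)\mid Ax=b\},\qquad \mathcal V=\ker A\times\mathbb R^l,\qquad \xi_i(w)=A_i^T\lambda .$$

A point $w$ is a saddle point of the Lagrangian of (1.1) if and only if

$$w\in\mathcal W,\qquad \xi_i(w)\in\partial\theta_i(x_i),\quad i=1,\dots,m.\tag{2.1}$$

The set of these points is $\mathcal W^*$. Given $\Lambda>0$, we measure accuracy by

$$\operatorname{err}(x)=\theta(x)-\theta(x^*)+\Lambda\|Ax-b\| .$$

If some optimal multiplier has norm at most $\Lambda/2$, then $\operatorname{err}(x)$ bounds both $|\theta(x)-\theta(x^*)|$ and $\frac\Lambda2\|Ax-b\|$.

### 2.2 Orders, methods and cut constants

An *order* is an ordered partition $\mathcal I=(I_1,\dots,I_p)$ of $\{1,\dots,m\}$. The *sequential* order has $I_g=\{g\}$, and the *parallel* order has $p=1$.

A sweep consists of $p$ rounds. In round $g$, a method simultaneously submits a point $z_i$ and an $n_i\times n_i$ matrix $M_i\succ0$ for every $i\in I_g$. It then receives

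$$\operatorname*{arg\,min}_{x_i}\Big\{\theta_i(x_i)+\tfrac12\|x_i-z_i\|_{M_i}^2\Big\},\qquad i\in I_g.\tag{2.2}$$

This is its only access to $\theta$. The queries and the final output may be arbitrary deterministic functions of the other data and of the earlier answers. There is no restriction on memory or linear algebra.

As usual in oracle complexity, we ask for bounds that do not depend on an ambient dimension. The *$N$-fold replication* of the constraint has $x_i\in\mathbb R^{n_i\times N}$, $b\in\mathbb R^{l\times N}$ and the same matrices $A_i$. The function $\theta_i$ may couple the $N$ columns. The matrices $M_i$ remain of size $n_i\times n_i$.

For fixed $A,P,D,\Lambda$, define

$$\mathcal E_k(\mathcal I)=\inf_{\text{methods}}\ \sup\ \operatorname{err}(\text{output after $k$ sweeps}).$$

The supremum is over all $N$, $b$, $\theta_i$ and starting points $x^0$ such that $Ax^0=b$ and $\|x^0-x^*\|_P\le D$ for some solution $x^*$. We write our methods for $N=1$. They apply unchanged for any $N$, since each inequality between quadratic forms can be summed over the columns.

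Call a family $(\Pi_1,\dots,\Pi_m)$ of $d\times d$ orthogonal projections *admissible* for $\mathcal I$ if there is a $g$ such that $\Pi_i=I$ in all groups before $I_g$ and $\Pi_i=0$ in all groups after $I_g$. The *cut constant* is

$$\sigma(\mathcal I)=\sup\Big\{\Big\|\sum_{i=1}^mA_iX_i\Pi_i\Big\|\ \Big|\ d\ge1,\ X\in\mathbb R^{n\times d},\ AX=0,\ \|X\|_P\le1,\ (\Pi_i)\text{ admissible}\Big\}.\tag{2.3}$$

For $d=1$, an admissible family is just a division of the blocks into two sets that respects the order. We write $\sigma_{\rm par}$ for the constant of the parallel order. We also put

$$y_g(x)=\sum_{i\in I_1\cup\cdots\cup I_g}A_ix_i,\qquad\text{so that}\quad y_0(x)=0,\quad y_p(x)=Ax .$$

**Lemma 2.1.** *For the sequential order, $\sigma(\mathcal I)$ equals $\sigma$ in (1.2).*

*Proof.* Taking $d=1$ gives $\sigma(\mathcal I)\ge\sigma$. Conversely, the sum in (2.3) equals $y_{g-1}(X(I-\Pi_g))+y_g(X\Pi_g)$. These two terms are orthogonal. The squared norm of their sum is therefore at most $\sigma^2(\|X(I-\Pi_g)\|_P^2+\|X\Pi_g\|_P^2)\le\sigma^2$. □

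### 2.3 A general framework for contraction in a moving metric

In this subsection $\mathcal W$ is any finite-dimensional affine space with direction space $\mathcal V$, and $w\mapsto(x(w),\xi(w))\in\mathbb R^n\times\mathbb R^n$ is any affine map. For $v\in\mathcal V$, the symbols $x(v)$ and $\xi(v)$ denote the linear parts.

**The general step.** Take a set $I$ of blocks, a matrix $M=\operatorname{diag}(M_i)_{i\in I}\succ0$, and quadratic forms $G,G^+$ on $\mathcal V$ such that

$$G^+(v)=G(v)-2\langle x_I(v),\xi_I(v)\rangle,\tag{2.4a}$$

$$G(v)+G^+(v)>\|x_I(v)\|_M^2+\|\xi_I(v)\|_{M^{-1}}^2\qquad\text{for all }v\ne0.\tag{2.4b}$$

The right side of (2.4b) is at least $2|\langle x_I(v),\xi_I(v)\rangle|$, so both forms are positive definite.

Given $w\in\mathcal W$, let $\tilde x_i$ solve (2.2) with $z_i=x_i(w)+M_i^{-1}\xi_i(w)$, for $i\in I$. Then

$$\delta_i:=x_i(w)-\tilde x_i,\qquad \tilde\xi_i:=\xi_i(w)+M_i\delta_i\in\partial\theta_i(\tilde x_i).\tag{2.5}$$

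The new point $w^+$ is the minimizer over $u\in\mathcal W$ of

$$\Psi(u)=G(u-w)-2\langle x_I(u)-\tilde x_I,\ \xi_I(u)-\tilde\xi_I\rangle .\tag{2.6}$$

**Lemma 2.2.** *The vector $w^+-w$ is a linear function of $\delta=(\delta_i)_{i\in I}$. There is an $\varepsilon>0$, independent of $w$ and $\theta$, such that*

$$G^+(u-w^+)+\varepsilon\|\delta\|^2\le\Psi(u)\qquad\text{for all }u\in\mathcal W.\tag{2.7}$$

*Proof.* Write $u=w+v$, $a=x_I(v)$ and $c=\xi_I(v)$. By (2.5),

$$\Psi(u)=G(v)-2\langle a+\delta,\,c-M\delta\rangle=G^+(v)+2\langle\delta,\,Ma-c\rangle+2\|\delta\|_M^2.\tag{2.8}$$

Thus the minimizing $v$ is linear in $\delta$, and $\Psi(u)=G^+(u-w^+)+\min\Psi$. Completing the square gives

$$2\Psi(u)=\big[G(v)+G^+(v)-\|a\|_M^2-\|c\|_{M^{-1}}^2\big]+\|2\delta+a-M^{-1}c\|_M^2 .$$

By (2.4b), this is a positive definite form in $(v,\delta)$. Hence $\min\Psi\ge\varepsilon\|\delta\|^2$. □

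If $u$ satisfies (2.1), the inner product in (2.6) is nonnegative by monotonicity. The step is then a contraction from the metric $G$ to the metric $G^+$.

## 3 Proximal alternating direction scheme with intermediate corrections

We return to the space $\mathcal W$ of Section 2.1 and fix an order $\mathcal I$. Choose $\beta>0$, $\tau>0$ and matrices $R_i\succ0$. Put $\eta=1$ if $p\ge2$, and $\eta=\frac12$ if $p=1$. On $\mathcal V$, define

$$G_g(x,\lambda)=2\beta\tau^2\|x\|_P^2+\frac\eta\beta\|\lambda\|^2-2\lambda^Ty_g(x),\qquad g=0,\dots,p.\tag{3.1}$$

Since $y_p=0$ on $\ker A$, we have $G_p=G_0$.

**The scheme.** Set $w^{k,0}=w^k\in\mathcal W$. For $g=1,\dots,p$, write $(x,\lambda)=w^{k,g-1}$ and compute

$$\tilde x_i^k=\operatorname*{arg\,min}_z\Big\{\theta_i(z)-\lambda^TA_iz+\tfrac\beta2\|z-x_i\|_{R_i}^2\Big\},\qquad\delta_i^k=x_i-\tilde x_i^k,\qquad i\in I_g.\tag{3.2a}$$

With $s=\sum_{i\in I_g}A_i\delta_i^k$, set

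$$\Delta=\operatorname*{arg\,min}_{A\Delta=0}\Big\{2\tau^2\|\Delta\|_P^2-\tfrac1\eta\|y_g(\Delta)+s\|^2+2\sum_{i\in I_g}\langle R_i\delta_i^k,\Delta_i\rangle\Big\},\tag{3.2b}$$

$$w^{k,g}=\Big(x+\Delta,\ \lambda+\tfrac\beta\eta\big(y_g(\Delta)+s\big)\Big).\tag{3.2c}$$

**Requirement on $\tau$ and $R_i$ in (3.2).** For $g=1,\dots,p$,

$$\sum_{i\in I_g}A_iR_i^{-1}A_i^T\prec I,\tag{3.3a}$$

$$\|y_{g-1}(x)+y_g(x)\|^2+\sum_{i\in I_g}\|x_i\|_{R_i}^2<4\tau^2\|x\|_P^2\qquad\text{for all }0\ne x\in\ker A.\tag{3.3b}$$

**Lemma 3.1.** *Under (3.3), round $g$ of the scheme is well defined. It is the general step with $I=I_g$, $M_i=\beta R_i$, $G=G_{g-1}$ and $G^+=G_g$.*

*Proof.* Condition (2.4a) follows from (3.1). Let $t=y_{g-1}(x)+y_g(x)$. For $p\ge2$, the left side of (2.4b) minus its right side equals

$$\beta\Big(4\tau^2\|x\|_P^2-\|t\|^2-\sum_{i\in I_g}\|x_i\|_{R_i}^2\Big)+\frac1\beta\Big(\|\lambda\|^2-\sum_{i\in I_g}\|A_i^T\lambda\|_{R_i^{-1}}^2\Big)+\frac1\beta\|\lambda-\beta t\|^2 .$$

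For $p=1$ we have $t=0$, and the same identity holds without the last term. In both cases (3.3) gives (2.4b). Minimizing (2.8) first over the multiplier component of $v$ yields (3.2b) and (3.2c). □

The next lemma shows that the requirement can be met for every $\tau$ above the cut constant.

**Lemma 3.2.** *For every $\tau>\sigma(\mathcal I)$ there are matrices $R_i\succ0$ satisfying (3.3). For the sequential order, one may take*

$$R_i=A_i^TA_i+rI,\qquad\text{where }r>0\text{ and }rI\prec4(\tau^2-\sigma^2)P.\tag{3.4}$$

*Proof.* The choice (3.4) satisfies (3.3a). By the parallelogram identity, the left side of (3.3b) is

$$2\|y_{g-1}(x)\|^2+2\|y_g(x)\|^2+r\|x_g\|^2\le4\sigma^2\|x\|_P^2+r\|x\|^2 .$$

This proves the second assertion.

For a general order, fix $g$ and let all sums run over $I_g$. The set $\mathcal R$ of tuples $(R_i)$ satisfying (3.3a) is nonempty and convex. Suppose that none of them satisfies (3.3b).

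The right side of (3.3b) minus its left side is a quadratic form on $\ker A$ that depends affinely on $(R_i)$. We separate the resulting convex set of forms from the open cone of positive definite forms. This gives a matrix $X$ with $AX=0$ and $\|X\|_P=1$ such that

$$\|y_{g-1}(X)+y_g(X)\|^2+\mu\ge4\tau^2,\qquad\mu:=\inf_{\mathcal R}\sum_i\|X_i\|_{R_i}^2.\tag{3.5}$$

By scaling the $R_i$, the infimum is unchanged if (3.3a) is made nonstrict. This convex program satisfies Slater's condition, so it has a multiplier $YY^T$:

$$\mu=\sum_i\inf_{R_i\succ0}\Big(\|X_i\|_{R_i}^2+\|A_i^TY\|_{R_i^{-1}}^2\Big)-\|Y\|^2 .$$

Pad $X$ and $Y$ with zero columns so that both have $d$ columns.

For matrices $U,V$ of the same size, with $\|\cdot\|_*$ denoting the trace norm,

$$\inf_{R\succ0}\big(\|U\|_R^2+\|V\|_{R^{-1}}^2\big)\le2\|U^TV\|_* .$$

Indeed, if $S=UU^T$ and $T=VV^T$ are invertible, then $R=S^{-1/2}(S^{1/2}TS^{1/2})^{1/2}S^{-1/2}$ makes each summand equal to $\|U^TV\|_*$. In general, append the columns of $\epsilon I$ to $U$ and $V$, and let $\epsilon\to0$.

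Choose orthogonal matrices $O_i$ with $\|X_i^TA_i^TY\|_*=\langle A_iX_iO_i,Y\rangle$, and let $Z=\sum_iA_iX_iO_i$. Then

$$\mu\le2\langle Z,Y\rangle-\|Y\|^2\le\|Z\|^2 .$$

Now use the matrix $[X\ \ 0]$ in (2.3), with the projections

$$\Pi_i=\frac12\begin{pmatrix}I&O_i\\O_i^T&I\end{pmatrix},\qquad i\in I_g .$$

The sum in (2.3) becomes $\frac12[\,y_{g-1}(X)+y_g(X)\ \ \ Z\,]$. Its norm is at least $\tau$ by (3.5). This contradicts $\tau>\sigma(\mathcal I)$. □

The current point always satisfies $Ax=b$. With the choice (3.4), the step (3.2a) therefore minimizes $\mathcal L_\beta$ in one block with the proximal term $\frac{\beta r}2\|z-x_i\|^2$. These are the subproblems of [10], taken at different points.

For other orders, (3.3) can be written as linear matrix inequalities by a Schur complement. The linear maps in (3.2b) do not depend on $k$, $\theta$ or $\beta$. Once they are computed, the corrections cost $O(n(n+l))$ operations per sweep.

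## 4 The contraction method and its convergence

**The contraction method.**

**Step 0.** Choose $\beta>0$, parameters satisfying (3.3), and $w^0=(x^0,0)\in\mathcal W$.

For $k=0,1,\dots$:

**Step 1.** Run the scheme (3.2) from $w^k$. This produces the trial point $\tilde x^k$ and the subgradient $\tilde\xi^k\in\partial\theta(\tilde x^k)$ of (2.5).

**Step 2.** Set $w^{k+1}=w^{k,p}$.

**Theorem 4.1.** *There is an $\varepsilon>0$ such that, for all $k$ and all $u=(x,\lambda)\in\mathcal W$,*

$$G_0(u-w^{k+1})+\varepsilon\|\delta^k\|^2\le G_0(u-w^k)-2\langle x-\tilde x^k,\ A^T\lambda-\tilde\xi^k\rangle.\tag{4.1}$$

*Proof.* Add (2.7) over the $p$ rounds and use $G_p=G_0$. □

In each round the two sides of (2.7) differ by a constant. Hence $w^{k+1}$ minimizes the right side of (4.1), that is,

$$x^{k+1}=\operatorname*{arg\,min}_{Ax=b}\big\{\beta\tau^2\|x-x^k\|_P^2+\langle\tilde\xi^k,x\rangle\big\},\qquad\lambda^{k+1}=\lambda^k-\tfrac\beta\eta(A\tilde x^k-b).$$

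The net update is thus a projected correction, as in the second updating form of [10].

**Theorem 4.2.**

1. *If $\mathcal W^*\neq\emptyset$, then $w^k$ converges to a point $(x^\infty,\lambda^\infty)\in\mathcal W^*$, and $\tilde x^k\to x^\infty$.*
2. *Suppose $\|x^0-x^*\|_P\le D$ and $\beta=\sqrt{\eta/2}\,\Lambda/(\tau D)$. Then, whether or not a multiplier exists, $\bar x^k=\frac1k\sum_{t<k}\tilde x^t$ satisfies*

$$\operatorname{err}(\bar x^k)\le\frac{\sqrt{2\eta}\,\tau D\Lambda}{k}.\tag{4.2}$$

*Proof.* For $u\in\mathcal W^*$, the inner product in (4.1) is nonnegative. So $\{w^k\}$ is Fejér monotone with respect to $\mathcal W^*$, and $\delta^k\to0$.

By Lemma 2.2, $w^{k,g}-w^k\to0$ for every $g$. Then (2.5) gives $\tilde x^k-x^k\to0$ and $\tilde\xi^k-A^T\lambda^k\to0$. The graph of $\partial\theta$ is closed, so each cluster point of $\{w^k\}$ satisfies (2.1). Fejér monotonicity gives convergence of the whole sequence.

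For the second assertion, take $u=(x^*,\lambda)$ with $\|\lambda\|\le\Lambda$. The subgradient inequality gives

$$\langle x^*-\tilde x^t,\ A^T\lambda-\tilde\xi^t\rangle\ge\theta(\tilde x^t)-\theta(x^*)-\lambda^T(A\tilde x^t-b).$$

Sum (4.1) over $t<k$, use the convexity of $\theta$, and maximize over $\lambda$. We obtain

$$2k\operatorname{err}(\bar x^k)\le2\beta\tau^2D^2+\eta\Lambda^2/\beta .$$

The stated value of $\beta$ gives (4.2). □

## 5 A lower bound for all deterministic methods

Put $\nu=2k$ if $p\ge2$, and $\nu=k$ if $p=1$. Fix an admissible family $(\Pi_i)$ of size $d$, a matrix $X\in\mathbb R^{n\times d}$, and an integer $L\ge\nu$. Let $\Pi_i^t=\Pi_i$ for even $t$, and $\Pi_i^t=I-\Pi_i$ for odd $t$.

Given frames $E_0,\dots,E_L\in\mathbb R^{N\times d}$ whose columns are jointly orthonormal, define the affine sets

$$\mathcal C_i=\big\{x_i\in\mathbb R^{n_i\times N}\ \big|\ (x_iE_0-X_i)\Pi_i^0=0,\quad x_i(E_{t-1}-E_t)\Pi_i^t=0\ \ (1\le t\le L)\big\}.\tag{5.1}$$

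**Lemma 5.1.** *Let $N\ge(L+1)d+(k+1)n$, and let $\theta_i$ be the indicator function of $\mathcal C_i$. For every deterministic method with order $\mathcal I$, the frames can be chosen so that its output $\hat x$ after $k$ sweeps satisfies $\hat xE_t=0$ for $\nu\le t\le L$.*

*Proof.* Put $F_i^0=E_0\Pi_i^0$ and $F_i^t=(E_{t-1}-E_t)\Pi_i^t/\sqrt2$ for $t\ge1$. Since $\Pi_i^t\Pi_i^{t+1}=0$, the matrices $F_i^t(F_i^t)^T$ are mutually orthogonal projections. They act on the right, whereas $M_i$ acts on the left. Hence the answer to (2.2) does not depend on $M_i$, and equals

$$z_i-\sum_{t=0}^Lz_iF_i^t(F_i^t)^T+X_i\Pi_iE_0^T.\tag{5.2}$$

We choose the frames successively during the run. Each new frame is orthogonal to the earlier frames and to the rows of all queries submitted so far. We must check that each answer depends only on frames already chosen.

Suppose $p=1$. Choose $E_{s-1}$ just after the queries of sweep $s$ are submitted. For these queries, $z_iF_i^t=0$ for all $t\ge s$. So (5.2) involves only $E_0,\dots,E_{s-1}$.

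Suppose $p\ge2$, and let $g$ be the index in the definition of admissibility. In sweep $s$, choose $E_{2s-2}$ at the start, and choose $E_{2s-1}$ just after the queries of round $g$ are submitted.

- Before round $g$, we have $F_i^{2s-1}=0$ and $z_iF_i^t=0$ for $t\ge2s$. The answers involve only $E_0,\dots,E_{2s-2}$.
- In round $g$, we have $z_iF_i^t=0$ for $t\ge2s$. The answers involve only $E_0,\dots,E_{2s-1}$.
- After round $g$, we have $F_i^{2s}=0$ and $z_iF_i^t=0$ for $t\ge2s+1$. The answers again involve only $E_0,\dots,E_{2s-1}$.

After $k$ sweeps, exactly $E_0,\dots,E_{\nu-1}$ have been chosen. Choose the remaining frames orthogonal also to the rows of $\hat x$. The queries and the output have $(k+1)n$ rows in total, so the bound on $N$ leaves enough room. □

**Theorem 5.2.** *In the model of Section 2.2, for every $A$, $P$, order $\mathcal I$ and $k\ge1$,*

$$\frac{\sigma(\mathcal I)D\Lambda}{2k+1}\le\mathcal E_k(\mathcal I)\le\frac{\sqrt2\,\sigma(\mathcal I)D\Lambda}{k}.$$

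*For the parallel order,*

$$\frac{\sigma_{\rm par}D\Lambda}{k+1}\le\mathcal E_k(\mathcal I)\le\frac{\sigma_{\rm par}D\Lambda}{k}.$$

*The lower bounds already hold for indicator functions of affine sets.*

*Proof.* The upper bounds follow from Lemma 3.2 and (4.2) by letting $\tau\downarrow\sigma(\mathcal I)$.

For the lower bounds we may assume $\sigma(\mathcal I)>0$. Take an admissible family and a matrix $X$ with $AX=0$ and $\|X\|_P=D/\sqrt{\nu+1}$. Apply Lemma 5.1 with $L=\nu$, $b=0$ and $x^0=0$. The point

$$x^*=X(E_0+\cdots+E_\nu)^T$$

solves (1.1), with $\theta(x^*)=0$ and $\|x^*\|_P=D$.

If some $\hat x_i\notin\mathcal C_i$, the error is infinite. Otherwise, put $\hat x^t=\hat xE_t$. Using $\Pi_i^t+\Pi_i^{t+1}=I$, the constraints (5.1), and $\hat x^\nu=0$, we get

$$\sum_{t=0}^\nu(-1)^t\hat x_i^t=\hat x_i^0\Pi_i^0+\sum_{t=1}^\nu(-1)^t(\hat x_i^t-\hat x_i^{t-1})\Pi_i^t+(-1)^\nu\hat x_i^\nu\Pi_i^{\nu+1}=X_i\Pi_i .$$

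Multiply by $A_i$ and sum over $i$. Then

$$\Big\|\sum_iA_iX_i\Pi_i\Big\|\le\sum_{t<\nu}\|A\hat xE_t\|\le\sqrt\nu\,\|A\hat x\| .$$

Taking the supremum over $X$ and $(\Pi_i)$ gives $\mathcal E_k(\mathcal I)\ge\sigma(\mathcal I)D\Lambda/\sqrt{\nu(\nu+1)}$. This implies both lower bounds. □

Together with Lemma 2.1, this proves (1.3).

## 6 Comparison of sequential and parallel orders

Assume $\sigma>0$. For each of the two orders, consider the least number of sweeps needed to reach error $\epsilon$. By Theorem 5.2, as $\epsilon\to0$, the parallel number divided by the sequential number lies asymptotically between $\sigma_{\rm par}/(\sqrt2\sigma)$ and $2\sigma_{\rm par}/\sigma$.

**Corollary 6.1.** *We always have $\sigma\le\sigma_{\rm par}\le m\sigma$. For each even $m$, there is an example with $\sigma_{\rm par}=\sigma$ and an example with $\sigma_{\rm par}\ge m\sigma/(2\sqrt2)$.*

*Proof.* The first inequality follows from (2.3). If $AX=0$, then

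$$\Big\|\sum_iA_iX_i\Pi_i\Big\|=\frac12\Big\|\sum_iA_iX_i(2\Pi_i-I)\Big\|\le\frac12\sum_i\|A_iX_i\|.\tag{6.1}$$

In the sequential order, $\|A_iX_i\|=\|y_i(X)-y_{i-1}(X)\|\le2\sigma\|X\|_P$. This gives the second inequality.

For $A_i=I$ and $P=I$, we have $\sigma^2=\max_jj(m-j)/m=m/4$. Also $\sigma_{\rm par}\le\sqrt m/2$ by (6.1), so the two constants agree.

For the other example, take scalar blocks, $P=I/m$, and the constraints

$$x_i-x_{i+1}=0\quad(i<m),\qquad\sum_i(-1)^ix_i=0 .$$

The kernel is spanned by the all-ones vector $\mathbf 1$, and $\sigma=\sqrt2$. The cut formed by the even indices gives $\sigma_{\rm par}\ge m/2$. □

Next, let $A$ be the incidence matrix of a connected graph on $m$ nodes, with scalar blocks, $b=0$ and $P=I/m$. After replication, (1.1) is the consensus form of $\min_{z\in\mathbb R^N}\sum_i\theta_i(z)$, with the disagreement measured along the edges.

**Corollary 6.2.** *Let $c_g$ count the edges that lie neither within $I_1\cup\cdots\cup I_{g-1}$ nor within $I_{g+1}\cup\cdots\cup I_p$. Then*

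$$\tfrac12\max_gc_g\le\sigma(\mathcal I)^2\le\max_gc_g .$$

*Moreover, the minimum of $\sigma^2$ over all numberings of the nodes is the cutwidth of the graph, and $\sigma_{\rm par}^2$ is at least its maximum cut.*

*Proof.* In (2.3) we have $X=\mathbf 1u^T$ with $\|u\|\le1$. The squared norm there is

$$\sum_{ij\text{ an edge}}\|(\Pi_i-\Pi_j)u\|^2 .$$

Only the $c_g$ counted edges contribute, and each contributes at most $1$. For $d=1$ and $u=1$, the sum counts the edges of a cut. Choosing $\Pi_i\in\{0,1\}$ uniformly and independently on $I_g$ gives the expected value $c_g/2$. The last two assertions follow from (1.2) and from the case $d=1$. □

Consider the ring, whose matrix is the cyclic difference matrix in the introduction of [10]. In the natural numbering, $\sigma^2=2$, while $\sigma_{\rm par}^2\ge m-1$. Hence

$$\mathcal E_k(\text{sequential})\le\frac{2D\Lambda}k,\qquad\mathcal E_k(\text{parallel})\ge\frac{\sqrt{m-1}\,D\Lambda}{k+1}.$$

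This gain does not require dense linear algebra. In (3.2), the vector $\Delta$ changes only the common value, and $y_g(\Delta)+s$ is supported on at most three edges. Each block therefore costs a bounded number of vector operations besides its subproblem.

With $p$ rounds per sweep, some group has at least $m/p$ nodes and so meets at least $m/p$ edges. Consecutive arcs of nearly equal length give $c_g\le\lceil m/p\rceil+2$. Thus the best order with $p$ rounds has minimax error $\Theta(\sqrt{m/p}\,D\Lambda/k)$ on the ring.

## 7 A version for quadratic coupling

The same analysis applies to

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)+\tfrac12\|x\|_K^2-\langle c,x\rangle\Big\},\qquad K\succ0.\tag{7.1}$$

This class includes the augmented Lagrangian subproblem of (1.1) with a proximal term. Let $\mathcal Q_k(\mathcal I)$ be the minimax value of $\|\hat x-x^*\|_K/\|x^0-x^*\|_K$. It is defined as in Section 2.2, with $K$ fixed and all replications allowed.

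For a nonempty proper set $S$ of blocks, let $\gamma(S)$ be the largest value of $a^TKa'$ over $K$-unit vectors $a$ supported on $S$ and $a'$ supported outside $S$. Put

$$\chi(S)=(1-\gamma(S)^2)^{-1/2},\qquad\chi=\max_{j<m}\chi(\{1,\dots,j\}),\qquad\rho(t)=\sqrt{\frac{t-1}{t+1}} .$$

The number $\chi$ is the basis constant of the block decomposition in the $K$-norm.

**Theorem 7.1.** *For the sequential order,*

$$\rho(\chi)^{2k}\le\mathcal Q_k\le\rho(3\chi)^k .$$

*If all $n_i=1$, the upper bound improves to $\rho(\chi)^k$. For the parallel order, $\mathcal Q_k\ge\rho(\chi(S))^k$ for every $S$.*

*Proof. Upper bounds.* Use Section 2.3 with $\mathcal W=\mathbb R^n$ and $\xi(x)=c-Kx$. Write $x=x_{\le j}+x_{>j}$ for the splitting at the $j$-th cut, and let $s=\|x_{\le j}\|_K$ and $t=\|x_{>j}\|_K$. With $\gamma=\gamma(\{1,\dots,j\})$,

$$\|x\|_K^2\ge s^2+t^2-2\gamma st\ge\max\big\{(1-\gamma^2)s^2,\ \sqrt{1-\gamma^2}\,|s^2-t^2|\big\}.$$

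The last bound follows from the Cauchy–Schwarz inequality and $(2st)^2+(s^2-t^2)^2=(s^2+t^2)^2$.

Define

$$G_j(x)=\tau\|x\|_K^2+\|x_{\le j}\|_K^2-\|x_{>j}\|_K^2,\qquad j=0,\dots,m .$$

Then $G_j(x)\ge(\tau-\chi)\|x\|_K^2$. Also $G_j-G_{j-1}=2x_j^T(Kx)_j$, which is (2.4a).

Take $M_j=K_{jj}/(2\chi)$. We have

$$\|x_j\|_{K_{jj}}=\|x_{\le j}-x_{\le j-1}\|_K\le2\chi\|x\|_K,\qquad\|(Kx)_j\|_{K_{jj}^{-1}}\le\|x\|_K .$$

So the right side of (2.4b) is at most $4\chi\|x\|_K^2$, and (2.4b) holds for $\tau>3\chi$.

If $n_j=1$, any $\tau>\chi$ suffices with a different $M_j$. Use coordinates in which $G_{j-1}+G_j$ is the Euclidean form. Let the nonzero vectors $u,v$ represent the functionals $x_j$ and $-(Kx)_j$. Since both $G_{j-1}$ and $G_j$ are positive definite,

$$1>\|uv^T+vu^T\|_2=\|u\|\|v\|+|u^Tv| .$$

For $M_j=\|v\|/\|u\|$, the largest eigenvalue of $M_juu^T+M_j^{-1}vv^T$ is this same number. Thus (2.4b) holds.

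Adding (2.7) over a sweep at the solution $x^*$ gives

$$(\tau+1)\|x^{k+1}-x^*\|_K^2\le(\tau-1)\|x^k-x^*\|_K^2 .$$

Let $\tau$ decrease to $3\chi$ or to $\chi$, respectively.

*Lower bounds.* Take $S=\{1,\dots,j\}$ in the sequential case, and any $S$ in the parallel case. We may assume $\gamma=\gamma(S)>0$. Let $S_t=S$ for even $t$, and let $S_t$ be its complement for odd $t$.

Choose $K$-unit vectors $a_t$, supported on $S_t$ and depending only on the parity of $t$, with $a_0^TKa_1=-\gamma$. Their extremality gives

$$(Ka_{t+1})_{S_t}=-\gamma(Ka_t)_{S_t}.\tag{7.2}$$

Define $\omega>0$ by $\cosh\omega=1/\gamma$, so that $e^{-\omega}=\rho(\chi(S))$. Put $h_t=\cosh((L+1-t)\omega)$. Then

$$2h_t=\gamma(h_{t-1}+h_{t+1}),\qquad h_{L+1}=\gamma h_L.\tag{7.3}$$

Apply Lemma 5.1 with $d=1$, $X=h_0a_0$, $c=0$ and $x^0=0$, taking $\Pi_i=1$ on $S$ and $\Pi_i=0$ elsewhere. We claim that the solution is

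$$x^*=\sum_{t=0}^Lv^tE_t^T,\qquad v^t=h_ta_t+h_{t+1}a_{t+1}.$$

This point satisfies (5.1). By (7.2) and (7.3), $(Kv^{t-1}+Kv^t)_{S_t}=0$ for $1\le t\le L$, and $(Kv^L)_{S_{L+1}}=0$. These are the optimality conditions on the affine set (5.1), which proves the claim.

Summation by parts with (7.3) gives, for $0\le s\le L$,

$$\sum_{t=s}^L\|v^t\|_K^2=h_s(h_s-\gamma h_{s+1})=\tfrac12\tanh\omega\,\sinh\big(2(L+1-s)\omega\big).$$

Since $\hat xE_t=0$ for $t\ge\nu$, the squared relative error is at least

$$\frac{\sinh(2(L+1-\nu)\omega)}{\sinh(2(L+1)\omega)} .$$

This tends to $e^{-2\nu\omega}$ as $L\to\infty$. □

For scalar blocks, the method is therefore within a factor of two of the optimal number of sweeps for every $K$. Wielandt's inequality also gives $\rho(\chi)\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number of any diagonal scaling of $K$. So the factor is never worse than that of optimally scaled Peaceman–Rachford splitting [8]. It can be much better, as an example from prediction theory [13] shows.

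**Corollary 7.2.** *Fix $0<\alpha<1$. Let $K$ be the $m\times m$ Toeplitz matrix with symbol $f(t)=|\tan(t/2)|^\alpha$, with scalar blocks. For all convex $\theta_i$, the sequential method reaches relative error $\epsilon\le\frac12$ in $O_\alpha(\log(1/\epsilon))$ sweeps. For large $m$, every deterministic parallel method in our model needs $\Omega_\alpha(m^\alpha\log(1/\epsilon))$ sweeps in the worst case.*

*Proof.* Write $\widehat a(t)=\sum_ja_je^{\mathrm ijt}$, so that $a^TKa'=\frac1{2\pi}\int_{-\pi}^{\pi}f\,\overline{\widehat a}\,\widehat{a'}\,dt$. Put $\phi=\pi\alpha/2$.

The function $h(z)=((1-z)/(1+z))^\alpha$ belongs to the Hardy space $H^1$ and has boundary values $fe^{\mp\mathrm i\phi}$. If the support of $a$ precedes that of $a'$, then $\int h\,\overline{\widehat a}\,\widehat{a'}=0$. Since $|f-h\cos\phi|=f\sin\phi$, the Cauchy–Schwarz inequality gives $\gamma\le\sin\phi$ for every initial segment. Hence $\chi\le1/\cos\phi$.

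Now let $S$ be the set of even indices and let $x'_j=(-1)^j$. The bound $|\widehat{\mathbf 1}(t)|\le\min\{m,\pi/|t|\}$ gives $\|\mathbf 1\|_K^2\le C_\alpha m^{1-\alpha}$. Since $f(t+\pi)=1/f(t)$, the Cauchy–Schwarz inequality also gives

$$\|\mathbf 1\|_K\|x'\|_K\ge\frac1{2\pi}\int|\widehat{\mathbf 1}|^2=m .$$

Finally, $\|x'\|_K\le\|\mathbf 1_S\|_K+\|\mathbf 1-\mathbf 1_S\|_K\le2\chi(S)\|\mathbf 1\|_K$. Thus $\chi(S)\ge m^\alpha/(2C_\alpha)$. Apply Theorem 7.1, using $\log(1/\rho(t))=\operatorname{artanh}(1/t)$. □

## 8 Conclusions

Letting the contraction metric move within a sweep yields methods that are optimal, up to absolute constants, for each given matrix and fixed order. The table lists the bounds on the minimax error after $k$ sweeps.

| Problem and order | Lower bound | Upper bound |
|---|---|---|
| (1.1), sequential | $\sigma D\Lambda/(2k+1)$ | $\sqrt2\,\sigma D\Lambda/k$ |
| (1.1), any order $\mathcal I$ | $\sigma(\mathcal I)D\Lambda/(2k+1)$ | $\sqrt2\,\sigma(\mathcal I)D\Lambda/k$ |
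| (1.1), parallel | $\sigma_{\rm par}D\Lambda/(k+1)$ | $\sigma_{\rm par}D\Lambda/k$ |
| (7.1), sequential | $\rho(\chi)^{2k}$ | $\rho(3\chi)^k$ |
| (7.1), sequential, scalar blocks | $\rho(\chi)^{2k}$ | $\rho(\chi)^k$ |

The upper bounds hold in every dimension. The lower bounds need sufficiently many replicas, and they concern deterministic methods with a fixed order. Randomized or adaptively ordered methods are not covered. The corrections are dense for a general matrix, so optimality refers to the number of subproblems and not to arithmetic cost. Within this model, the choice of an order for (1.1) reduces, up to a constant factor, to minimizing its cut constant.
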